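\documentclass[prl,twocolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{bbm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\plog}{polylog}
\DeclareMathOperator*{\avg}{avg}
\def\EE{\mathbbm{E}}
\def\Id{\mathbbm{1}}
\def\B{\mathcal{B}}
\def\L{\mathcal{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\begin{document}

\title{Deterministic compressed-sensing tomography\\
from a nearly minimal number of stabilizer bases}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We construct an explicit list of $r^{1+o(1)}\plog d$ stabilizer bases from
which trace-norm minimization recovers every density matrix of dimension
$d=2^n$ and rank $r$. At least $(r/2)\log(d/r)$ such bases are necessary.
The construction is deterministic and has no exceptional states. Earlier
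guarantees for stabilizer measurements were randomized, and either used
$rd\plog d$ settings or held for one state at a time. Our measurements have
the sparse ``hybrid'' form that Gross, Liu, Flammia, Becker and Eisert
proposed without a guarantee. Recovery is stable, can be certified from the
data, and uses a nearly optimal number of copies. The main ingredient is an
uncertainty relation for $\plog d$ explicit stabilizer bases, obtained from
monotone expanders, polarization and the reuse of seeds.
\end{abstract}

\maketitle

A state of $n$ qubits with rank $r$ has about $rd$ parameters, where $d=2^n$.
Gross, Liu, Flammia, Becker and Eisert~\cite{GLFBE} showed that a convex
program finds these parameters from $O(rd\log^2d)$ random Pauli expectation
values. Liu~\cite{Liu} showed that one random set of $O(rd\log^6d)$ Pauli
observables serves all such states simultaneously.

These theorems spend one measurement setting on each number that they learn.
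However, Pauli matrices commute in groups of $d$, and a Clifford circuit
followed by a readout of all qubits measures a whole group. We call this a
measurement in a \emph{stabilizer basis}. Parameter counting leaves room for
a scheme with only about $r$ such settings.

Ref.~\cite{GLFBE} contains a candidate. Its ``hybrid method'' scrambles the
state and then records the matrix elements on $r\plog d$ generalized
diagonals. The method was introduced to make the post-processing sparse, and a
proof of correctness was left open. Each diagonal takes just two stabilizer
bases, so the method is also very economical in settings.

Schemes with few bases have since been found in several models. A constant
number of Haar-random bases determines all pure states~\cite{Voroninski}, as do
five explicit bases built from orthogonal polynomials~\cite{Carmeli}. These
are not stabilizer bases, and for the latter we know of no good bound on the
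stability in large dimension. The explicit rank-$r$ bases of
Ref.~\cite{Baldwin} have exceptional states. Random Clifford measurements were
analyzed in Refs.~\cite{BKF,COK,CK}, where $r\plog d$ settings are reached.
There the state is fixed before the bases are drawn. For stabilizer bases that
work for \emph{all} states, the best bound known to us is the one of order
$rd\plog d$ implied by Ref.~\cite{Liu}, which does not even improve on the
$d+1$ bases of full tomography. Minimal Pauli sets for all pure states have
been studied for two and three qubits~\cite{Ma,LSZ}.

The difficulty is that a stabilizer basis is described by only $O(n^2)$ bits.
A short list of them contains too little randomness for a union bound over
states, so choosing the list at random is of little help.

In this Letter we give a deterministic hybrid scheme that recovers all states
of rank $r$ from $r^{1+o(1)}\plog d$ stabilizer bases. For pure states, the
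number of settings is polynomial in the number of qubits. The scheme measures
$r^{1+o(1)}d\plog d$ Pauli observables in total, so it also derandomizes the
recovery theorems of Refs.~\cite{GLFBE,Liu}.

The overall strategy goes back to Indyk~\cite{Indyk} and to Fawzi, Hayden and
Sen~\cite{FHS}; see Ref.~\cite{BFW} for quantum side information. One changes
to a mutually unbiased basis, extracts random bits, and repeats on the
remaining qubits. There are about $\log n$ rounds, and in those works each
round multiplies the number of bases by at least a power of $n$. Our main task
is to bring this factor down to a constant while using only Clifford
operations.

\paragraph{Matrix recovery using stabilizer measurements.}
Write $\|\cdot\|_{\tr}$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace,
Frobenius and operator norms, and $\log$ for the binary logarithm. For
$u,v\in\{0,1\}^n$ let
$w(u,v)=\bigotimes_k i^{u_kv_k}(\sigma^x)^{u_k}(\sigma^z)^{v_k}$.
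For fixed $u$, the numbers $\tr w(u,v)\Delta$ are, up to phases, the Fourier
coefficients of the \emph{$u$th diagonal} $(\Delta_{x,x+u})_x$. Thus
\begin{equation}\label{parseval}
 \sum_x|\Delta_{x,x+u}|^2=\frac1d\sum_v|\tr w(u,v)\Delta|^2 .
\end{equation}
These $d$ observables fall into at most two commuting classes, according to
the parity of $u\cdot v$. If $C$ is a Clifford unitary, a diagonal of
$C\rho C^\dagger$ can therefore be read off from two stabilizer bases.

Given a list of stabilizer bases, call a Pauli matrix \emph{measured} if it is
diagonal in one of them. We reconstruct $\rho$ by minimizing $\|\sigma\|_{\tr}$
over Hermitian $\sigma$ subject to
\begin{equation}\label{program}
 \tr w\sigma=\tr w\rho\quad\text{for all measured }w .
\end{equation}

\begin{theorem}[Deterministic low-rank tomography]\label{main}
There are an absolute constant $c$ and a deterministic algorithm that, given
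$n\ge2$ and $1\le r\le d$, outputs in time polynomial in $n$ and $r$ a list of
at most
\begin{equation}\label{count}
 r\,n^c\,2^{c(\log\log4r)^4}
\end{equation}
stabilizer bases with the following property. Every Hermitian $\Delta$ with
$\|\Delta\|_{\tr}\le4\sqrt r\,\|\Delta\|_2$ satisfies
\begin{equation}\label{lower}
 \max_{w\ \mathrm{measured}}|\tr w\Delta|\ge n^{-c}\,\|\Delta\|_2/\sqrt d .
\end{equation}
Consequently, every state of rank at most $r$ is the unique solution of
(\ref{program}). Conversely, any list of stabilizer bases that distinguishes
all such states has at least $(r/2)\log(d/r)$ members.
\end{theorem}

The last factor in (\ref{count}) is $r^{o(1)}$. It is polynomial in $n$ as long
as $\log\log4r=O((\log n)^{1/4})$, in particular for $r\le2^{\plog n}$. In that
range the list has length $r\plog d$.

{\it Proof:} We use two propositions. They are proved in the Appendix, as is
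the converse. We may assume that $n$ is large, since otherwise all diagonals
can be measured. Expectations over a list are uniform.

The first proposition finds a basis in which a noticeable part of a given
matrix avoids any small set of rows and columns.

\begin{proposition}[Spreading]\label{spread}
There are $\delta_*=O(\log^3n)$ and an explicit list of $n^{O(1)}$ Clifford
unitaries $C_s$ such that, for every matrix $X$ with $\|X\|_2=1$ and all sets
$H_s\subset\{0,1\}^n$ with $|H_s|\le2^{n-\delta_*}$,
\[
 \EE_s\sum_{x,x'\notin H_s}|(C_sXC_s^\dagger)_{x,x'}|^2\ge n^{-O(1)} .
\]
\end{proposition}

The second turns a weak bound on rows into a sharp bound on blocks. For a
matrix $\psi$ with $d$ rows and $y\in\{0,1\}^m$, let $\psi_y$ consist of the
rows whose label begins with $y$. Call $\psi$ \emph{flat} if
$\|\psi_y\|^2\le4\cdot2^{-m}$ for all $y$.

\begin{proposition}[Flattening]\label{flatten}
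Let $\delta\ge\log^3n$ and let $0\le k,g\le\delta$ be integers. There are
$m\ge n-k-O(\log n)$ and an explicit list of $n^{O(1)}2^{O(\log^4\delta)}$
Clifford unitaries with the following property. Let $\phi,\phi'$ be
$d\times2^k$ contractions whose rows have squared length at most
$2^{\delta-n}$. Then
\[
 \Big\|\phi\phi'^\dagger-\sum_ic_i\,C_i^\dagger\psi_i\psi_i'^\dagger C_i\Big\|_2
 \le4\cdot2^{k/2-g}
\]
for some $C_i$ from the list, flat $d\times2^k$ matrices $\psi_i,\psi_i'$, and
$c_i\ge0$ with $\sum_ic_i\le8^g$.
\end{proposition}

A product $X=\psi\psi'^\dagger$ of flat matrices is well approximated by a few
of its diagonals, much as in matrix completion on expanders~\cite{BJ}. By
Ref.~\cite{AGHP} there is an explicit multiset $\B\subset\{0,1\}^m$ of size
$O(1+m^2/\lambda^2)$ for which $\beta_\xi=\EE_{b\in\B}(-1)^{\xi\cdot b}$ has
modulus at most $\lambda$ whenever $\xi\ne0$. Let $Z^\xi$ multiply block $y$ by
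$(-1)^{\xi\cdot y}$, and put $Y=\sum_\xi\beta_\xi Z^\xi XZ^\xi$. Then
$Y_{y,y'}=2^m\Pr_b[b=y+y']\,X_{y,y'}$, so $Y$ is supported on the diagonals
$u\in\B\times\{0,1\}^{n-m}$. For a unit vector $f$,
\[
 \sum_\xi\|\psi^\dagger Z^\xi f\|^2=2^m\sum_y\|\psi_y^\dagger f_y\|^2\le4 ,
\]
and likewise for $\psi'$. Cauchy--Schwarz gives
\begin{equation}\label{mix}
 \|X-Y\|\le4\lambda .
\end{equation}
Suppose that all Pauli coefficients of a matrix $\Delta$ on these diagonals
have modulus at most $\varepsilon$. Use (\ref{parseval}), the bound
$\|X_{y,y'}\|_2\le4\cdot2^{k/2-m}$, and Cauchy--Schwarz for each $b$. This gives
\begin{equation}\label{data}
 |\tr\Delta Y|\le4\cdot2^{k/2}\sqrt d\,\varepsilon .
\end{equation}

Now let $\|\Delta\|_2=1$ and $\|\Delta\|_{\tr}\le4\sqrt r$. Apply
Proposition~\ref{spread} to $\Delta$, with $H_s$ the set of $x$ for which
$(C_s|\Delta|C_s^\dagger)_{x,x}>4\sqrt r\,2^{\delta_*-n}$. Pass to a basis $s$
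that does at least as well as the average, and let $P$ project onto the
complement of $H_s$. Then $\tr\Delta P\Delta P\ge(n+1)\chi$, for a number
$\chi=n^{-O(1)}$ that depends only on $n$.

Order the eigenvalues of $\Delta$ by decreasing modulus. Let $\Delta_k$ be the
part of $\Delta$ belonging to those with index in $[2^k,2^{k+1})$, so that
$\|\Delta_k\|\le\min(2^{-k/2},4\sqrt r\,2^{-k})$. For some $k\le n$ we have
$\tr\Delta P\Delta_kP\ge\chi$. This forces $\|\Delta_k\|_2\ge\chi$, and hence
$2^k\le16r/\chi^2$. The spectral decomposition of $\Delta_k$ gives
\[
 2^{k/2}P\Delta_kP=\phi\phi'^\dagger,\qquad
 \tr\Delta\phi\phi'^\dagger\ge\chi2^{k/2},
\]
with $d\times2^k$ contractions whose rows have squared length at most
$4\sqrt r\,2^{k/2+\delta_*-n}$.

Apply Proposition~\ref{flatten} with $g=\lceil\log(12/\chi)\rceil$ and a
sufficiently large $\delta=O(\log r+\log^3n)$. Replace each
$\psi_i\psi_i'^\dagger$ by its approximation $Y_i$, taking
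\[
 \lambda=\frac{\chi\,2^{k/2}}{48\cdot8^g\sqrt r}.
\]
Each of these two steps changes the inner product with $\Delta$ by at most
$\chi2^{k/2}/3$. For the second step this follows from (\ref{mix}). So
\[
 \sum_ic_i\,|\tr C_i\Delta C_i^\dagger Y_i|\ge\chi2^{k/2}/3 .
\]
By (\ref{data}), some Pauli coefficient on the diagonals involved has modulus
at least $\chi/(12\cdot8^g\sqrt d)$.

Our list therefore measures, for every $k\le n$ with $2^k\le16r/\chi^2$ and
every product of unitaries from the two propositions, the diagonals in
$\B\times\{0,1\}^{n-m}$. It satisfies (\ref{lower}). The number of diagonals per
unitary is at most $2^kn^{O(1)}(1+\lambda^{-2})\le rn^{O(1)}$. Since
$\log^4\delta=O((\log\log4r)^4+\log n)$, we obtain (\ref{count}).

Finally, let $\tau_r(\rho)$ be the sum of all but the $r$ largest singular
values of $\rho$. Mirsky's inequality
$\|\rho+\Delta\|_{\tr}\ge\sum_i|s_i(\rho)-s_i(\Delta)|$ for the ordered singular
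values shows that $\|\rho+\Delta\|_{\tr}\le\|\rho\|_{\tr}$ implies
\begin{equation}\label{cone}
 \|\Delta\|_{\tr}\le2\sqrt r\,\|\Delta\|_2+2\tau_r(\rho).
\end{equation}
If $\tau_r(\rho)=0$ and $\rho+\Delta$ solves (\ref{program}), then
(\ref{lower}) applies and gives $\Delta=0$. $\Box$

\paragraph{Robustness to noise.}
Suppose that we only have estimates $a_w$ with $|a_w-\tr w\rho|\le\varepsilon$.
We then minimize $\|\sigma\|_{\tr}$ subject to
\begin{equation}\label{noisy}
 |\tr w\sigma-a_w|\le\varepsilon\quad\text{for all measured }w .
\end{equation}

\begin{observation}[Stable recovery]\label{robust}
For every state $\rho$, of any rank, each minimizer $\sigma^\star$ satisfies
\[
 \|\sigma^\star-\rho\|_{\tr}\le4\tau_r(\rho)+8n^c\sqrt{rd}\,\varepsilon .
\]
\end{observation}

Indeed, $\Delta=\sigma^\star-\rho$ obeys (\ref{cone}). If
$\|\Delta\|_{\tr}>4\sqrt r\|\Delta\|_2$, this gives
$\|\Delta\|_{\tr}\le4\tau_r(\rho)$. Otherwise (\ref{lower}) gives
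$\|\Delta\|_2\le2n^c\sqrt d\,\varepsilon$, and the claim follows.

By Hoeffding's inequality, $O(n/\varepsilon^2)$ shots per basis estimate all
measured observables to accuracy $\varepsilon$ with high probability. A state of
rank $r$ is thus learned to trace-norm error $\epsilon$ from
$r^{2+o(1)}d\plog(d)/\epsilon^2$ copies. Up to logarithms, any nonadaptive
single-copy scheme needs $r^2d/\epsilon^2$~\cite{Haah}.

\paragraph{Certified tomography of low-rank states.}
Because (\ref{lower}) holds for all $\Delta$ at once, the true state and the
estimate may exchange roles. All states have the same trace
norm~\cite{Kalev,Kabanava}, so the preceding argument proves the following.

\begin{observation}[Certificate]
Let $\sigma$ be any density matrix satisfying (\ref{noisy}). With no assumption
on the true state,
$\|\rho-\sigma\|_{\tr}\le4\tau_r(\sigma)+8n^c\sqrt{rd}\,\varepsilon$.
\end{observation}

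The right-hand side can be computed from the estimate alone.

\paragraph{The hybrid structure.}
Ref.~\cite{GLFBE} proposed a single scrambling unitary $C$ drawn from a design,
whereas we use a short deterministic list. This change is necessary for a
guarantee that covers all states. If a diagonal $u\neq0$ is omitted, the two
states $C^\dagger(\ket x\pm\ket{x+u})/\sqrt2$ produce identical data.

The computational advantage of the hybrid method is retained. The matrices in
the range of the sampling operator are sums of terms $C^\dagger YC$ with $Y$
sparse. A Clifford circuit has $O(n^2)$ gates, so such a matrix can be applied
to a vector in time $r^{1+o(1)}d\plog d$.

\paragraph{Discussion.}
We have determined the number of stabilizer bases needed for all states of rank
$r$, up to a factor $r^{o(1)}\plog d$, and the bases are explicit. The result is
asymptotic. The exponent $c$ inherits the constants of the monotone expanders
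and is far too large for laboratory use. The circuits are entangling, although
each measured Pauli observable could also be estimated separately by
single-qubit measurements. We have not removed the last factor in (\ref{count})
for large $r$. We also do not know whether the lower bound of order
$r\log(d/r)$ is attained, or whether $r\plog d$ uniformly random stabilizer
bases work for all states.

\onecolumngrid

\section{Appendix}

\subsection{Conventions and quoted results}

A classical string $X$ of $N$ bits with quantum side information $E$ is
described by positive matrices $\omega_x$ of total trace one. We put
$D(X|E)=N-H(X|E)$, with $H$ the von Neumann entropy. This is the relative
entropy with respect to a uniform $X$ independent of $E$. We say that $X$ has
\emph{deficiency} at most $\delta$ given $E$ if $\omega_x\le2^{\delta-N}\tau$
for some state $\tau$ and all $x$. In other words, the conditional min-entropy
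is at least $N-\delta$. In that case $D(X|E)\le\delta$. If moreover $x=(y,z)$,
then $Z$ has deficiency at most $\delta$ given $YE$.

Linear maps of bit strings are over $\mathbb F_2$. Invertible ones are Clifford
operations. A list is \emph{explicit} if each member is computable from its
index, or \emph{seed}, in time polynomial in $n$. We use four known results.

\begin{enumerate}
\item[(a)] \emph{Monotone expanders}~\cite{BY}. There are constants $D_0$ and
$c_0>0$ such that for every $M$ there are explicit strictly increasing partial
maps $f_1,\dots,f_{D_0}$ from $[M]$ to $[M]$ with
$|\bigcup_af_a(A)|\ge(1+c_0)|A|$ whenever $|A|\le M/2$.

\item[(b)] \emph{Trevisan's extractor}~\cite{DPVR}. There is an explicit list of
$2^{O(\log^3(N/\epsilon))}$ maps from $N$ bits to $m$ bits with the following
property. If the min-entropy of $X$ given $E$ is at least
$m+O(\log(N/\epsilon))$, the output is, on average over the list, within
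$\epsilon$ in trace norm of being uniform and independent of $E$. The maps are
linear when the underlying code is linear, as we take it to be.

\item[(c)] \emph{Smoothing}~\cite{DR}. If $\tau\ge0$, $\tr\tau\le2^{-h}$ with
$h\le N$, and $\sum_x\tr(\omega_x-\tau)_+\le\beta$, then $\omega$ is within
$O(\sqrt\beta)$ in trace norm of a classical-quantum state of conditional
min-entropy at least $h-1$.

\item[(d)] On $N$ qubits there are $2^N+1$ explicit mutually unbiased stabilizer
bases~\cite{MUB}.
\end{enumerate}

We also use that matrices $0\le\Gamma_1,\dots,\Gamma_L\le\Id$ satisfy
\begin{equation}\label{gram}
 \|\EE_s\Gamma_s\|\le1/L+\max_{s\ne s'}(\tr\Gamma_s\Gamma_{s'})^{1/2}.
\end{equation}
This holds because $\|\sum_s\Gamma_s\|$ is the norm of the block matrix
$(\Gamma_s^{1/2}\Gamma_{s'}^{1/2})_{s,s'}$.

\subsection{Details of the proof of Theorem 1}

Lemma~\ref{schedule} is a way of interleaving strings. Lemmas~\ref{step}
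and~\ref{hash} use it to build a linear hash function whose seed length depends
on the desired gain and not on the length of the input. Lemma~\ref{birth} uses
it to extract fairly random bits from any quantum state with a seed of constant
length. Both propositions are then derived from these tools.

\subsubsection{Schedules}

Think of $[K]\times[M]$ as $K$ blocks of $M$ positions. A \emph{schedule} is a
partition of this set into an ordered sequence of \emph{slots} $I_1,I_2,\dots$,
such that $(a,i)$ lies in a strictly earlier slot than $(a,i+1)$. For vectors
$v_e$ indexed by the positions, write $v_I$ for their mean over $I$, and
$\bar v$ for their mean over all positions.

\begin{lemma}\label{schedule}
For each $\lambda\in(0,1)$ there are constants $K$ and $Q\le\lambda K$ such that
the following holds. For every $M$ there is an explicit list of schedules, of
length independent of $M$, each with $QM$ slots of equal size. For all vectors
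$v_e$ in any Hilbert space,
\[
 \EE\avg_l\|v_{I_l}-\bar v\|^2\le\lambda\avg_e\|v_e\|^2 .
\]
\end{lemma}

{\it Proof.} Consider a single block first. Take copies $0,\dots,D_0$ of $[M]$.
Glue the point $i$ of copy $a$ to the point $f_a(i)$ of copy $0$ whenever
$f_a(i)$ is defined. Since the $f_a$ are increasing, the resulting classes have
a linear order that extends the order of each copy. Replace a class with $h$
members by $h$ consecutive slots. This gives $Q_0M$ slots, with $Q_0=D_0+1$.

Choose a uniform copy and a uniform $j\in[Q_0!]$, and send each point of that
copy to slot number $j\bmod h$ of its class. This is a random increasing
injection $[M]\to[Q_0M]$. It hits each slot with probability exactly $1/Q_0$.
Given that a slot is hit, its preimage is a uniform member of the class. Let
$(\mathcal Tv)_l$ be the conditional mean of $v$ at the preimage of slot $l$.
Decomposing the variance within and between classes gives
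\[
 \sum_l\|(\mathcal Tv)_l-\bar v\|^2\le Q_0\sum_i\|v_i-\bar v\|^2
 -\frac1{Q_0}\sum_{a}\sum_{i\in\operatorname{dom}f_a}\|v_i-v_{f_a(i)}\|^2 .
\]
By (a) and Cheeger's inequality, the last double sum is at least a positive
constant times $\sum_i\|v_i-\bar v\|^2$. So $\mathcal T$ preserves the mean and
shrinks the variance by a constant factor.

If we compose independent injections of this kind, the operators $\mathcal T$
compose as well. After a constant number of steps we have a list of $D_1$
increasing injections $[M]\to[QM]$. Each slot is hit by exactly $D_1/Q$ of them,
and $\mathcal T$ multiplies the variance by at most $\lambda/2$.

Now take $G=\lceil2/\lambda\rceil$ groups of $D_1$ blocks, so that $K=GD_1$. In
each group, assign the $D_1$ injections to the blocks by an independent uniform
cyclic shift. Every slot receives $D_1/Q$ positions from each group. The
expectation of $v_{I_l}$ is $\avg_a(\mathcal Tv_{a,\cdot})_l$. Its mean squared
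distance from $\bar v$ is at most $(\lambda/2)\avg_e\|v_e\|^2$. Since the groups
are independent, the variance of $v_{I_l}$, averaged over $l$, is at most
$G^{-1}\avg_e\|v_e\|^2$. $\Box$

\subsubsection{One condensing step}

It is convenient to treat hashing in its dual form, which is compression with
quantum side information~\cite{Renes}. Let
$F(A,A')=\|A^{1/2}A'^{1/2}\|_{\tr}$. For a string $\xi$ with side information
$B$, put
\[
 \Phi(\xi|B)=\sum_\xi F(\omega_\xi,\omega),\qquad\omega=\sum_\xi\omega_\xi .
\]
The function $F$ is monotone and subadditive in each argument. Hence $\Phi$ does
not increase when part of $\xi$ is discarded or moved into $B$. The next lemma
is related to the linear condensers that Li and Zhong~\cite{LZ} obtain from
dimension expanders, for sources without side information.

\begin{lemma}\label{step}
There are constants $\gamma,\theta\in(0,1)$, $\delta_0\ge1$ and $S$ with the
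following property. For each $N\ge\delta_0/\theta$ there is an explicit list of
$S$ invertible linear maps $\xi\mapsto(\xi',\xi'')$ on $N$ bits, where $\xi'$
has a fixed length $N'\in[\gamma N,N/2]$. If $\Phi(\xi|B)\le2^{\delta/2}$ and
$\delta\le\theta N$, then
\[
 \EE\,H(\xi'|\xi''B)\le\frac{N'}{2N}H(\xi|B)+2^{-\delta}.
\]
\end{lemma}

{\it Proof.} In this proof entropies are measured in nats.

\emph{Entropy as a sum of testing errors.} Let
$\L_A(A')=\int_0^\infty(A+x)^{-1}A'(A+x)^{-1}dx$ be the derivative of the matrix
logarithm at $A$. For $A,A'\ge0$ define, on the support of $A+A'$,
\[
 \kappa(A,A')=\tr A\,\L_{A+A'}(A')=\kappa(A',A).
\]
The matrices $\L_{A+A'}(A)$ and $\L_{A+A'}(A')$ are positive and sum to $\Id$.
They form the measurement of Beigi and Tomamichel~\cite{BT}. For every Hermitian
$T$,
\begin{equation}\label{test}
 \kappa(A,A')\le\tr AT^2+\tr A'(\Id-T)^2 .
\end{equation}
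To see this, put $\L=\L_{A+A'}$ and $W=\Id-T$. Then
$\kappa=\tr A-\tr A\L(A)$, and
$\tr A\L(A)\ge2\tr AW-\tr W\L^{-1}(W)$. Moreover
$\tr W\L^{-1}(W)\le\tr(A+A')W^2$, because the logarithmic mean is at most the
arithmetic mean.

It follows that $\kappa$ lies between one half of the Helstrom error
$\min_{0\le T\le\Id}[\tr AT+\tr A'(\Id-T)]$ and that error itself. Therefore
$\kappa\le F$, by the Powers--St{\o}rmer inequality, and
$\kappa(A,tA')\ge t\kappa(A,A')/2$ for $t\in[0,1]$. Put
\[
 g(A,A')=\int_0^1\kappa(A,tA')\frac{dt}t=\tr A\,[\ln(A+A')-\ln A],\qquad
 h(A,A')=g(A,A')+g(A',A).
\]
Then $\kappa\le2g$ and $0\le g\le h\le4F$. The conditional entropy of a bit
described by $\omega_0,\omega_1$ is $h(\omega_0,\omega_1)$. We also have
\begin{equation}\label{floor}
 h(A+R,A')\le h(A,A')+h(R,A+A'),
\end{equation}
since the difference of the two sides is $h(A,R)$.

\emph{The maps.} Take $K,Q$ from Lemma~\ref{schedule} with $\lambda=1/1440$. Cut
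$\xi$ into $2K$ blocks of length $M=\lfloor N/2K\rfloor$ and a remainder. Choose
$K$ of the blocks at random and call them active. Choose a random schedule for
them. Let $\xi'$ consist of the first bit of each slot, so that $N'=QM$ and we
can take $\gamma=Q/3K$. Let $\xi''$ consist of the differences within the slots,
together with all bits outside the active blocks.

Fix the active blocks for now, and absorb the other bits into $B$. For a position
$e$, let $H_e$ be the entropy of $\xi_e$ given $B$ and the earlier bits of its
own block. When the $2K$ blocks are exposed in random order, the expected
conditional entropy of the next block is nonincreasing, and these $2K$ terms sum
to at most the original $H(\xi|B)$. Looking at term number $K+1$, we get
\begin{equation}\label{han}
 \EE\avg_eH_e\le H(\xi|B)/KM\le3H(\xi|B)/N ,
\end{equation}
where the expectation is over the active blocks.

\emph{A test for each position.} Put $\eta=2^{-4\theta N}$ and
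$\epsilon=\sqrt\eta\,2^{\delta/2}$. For a position $e$, let $\omega_{pz}$ be the
unnormalized state of $B$ when the earlier bits of its block are $p$ and
$\xi_e=z$. Write $\omega_p=\omega_{p0}+\omega_{p1}$ and $\bar z=1-z$. Work on the
support of $\omega$. For $t\in(0,1]$ define a test that rejects the value $z$:
\[
 T_e^t(p,z)=\L_{A+t\omega_{p\bar z}}(t\omega_{p\bar z}),\qquad
 A=\omega_{pz}+\eta\omega .
\]
Let $G_e=\sum_{p,z}g(\omega_{pz}+\eta\omega,\omega_{p\bar z})$. By (\ref{floor})
and $\sum_pF(\eta\omega,\omega_p)\le\epsilon$,
\begin{equation}\label{Ge}
 G_e\le2H_e+8\epsilon .
\end{equation}
Write $T^t_e(\xi)$ for the test with $p,z$ read from $\xi$. The logarithm is
operator concave and operator monotone, so
$T_e^t(p,z)\le\ln(\omega_p+\eta\omega)-\ln(\omega_{pz}+\eta\omega)$. This bound
telescopes along each block. Hence, for all $\xi$ and $t$,
\begin{equation}\label{mistakes}
 0\le\avg_eT^t_e(\xi)\le\frac{\ln(1+1/\eta)}M\,\Id\le\lambda\Id ,
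\end{equation}
provided $\theta$ is small and $\delta_0$ is large.

Let $v_e$ be the function $(\xi,t)\mapsto T_e^t(\xi)\,\omega_\xi^{1/2}$. Its
squared norm is the squared Frobenius norm, summed over $\xi$ and integrated
against $dt/t$ plus a unit mass at $t=1$. The same sum and integral of
$\tr\omega_\xi T^t_e(\xi)$ is at most $G_e+2G_e$. So $\|v_e\|^2\le3G_e$. By
(\ref{mistakes}), also $\|\bar v\|^2\le3\lambda\bar G$, where
$\bar G=\avg_eG_e$. Lemma~\ref{schedule} now gives
\begin{equation}\label{slotnorm}
 \EE\avg_l\|v_{I_l}\|^2\le6\lambda\bar G .
\end{equation}

\emph{A test for each slot.} Condition on all bits in earlier slots and on the
differences in slot $I_l$. Call this information $q$, and let $H_l$ be the
entropy of $\xi'_l$ given $q$ and $B$. A value $z$ of $\xi'_l$ then determines
every bit in the slot, as well as the earlier bits of their blocks. So we may
average the tests $T^{t'}_e$ over $e\in I_l$. Insert this average into
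(\ref{test}), with $t'=\min(1,24t)$, to bound
\[
 H_l=\sum_{q,z}\int_0^1\kappa(\omega_{qz},t\omega_{q\bar z})\frac{dt}t .
\]
On $t\le1/24$, the first term of (\ref{test}) yields the $dt/t$ part of
$\|v_{I_l}\|^2$. The second term yields at most
$\frac1{24}\avg_{e\in I_l}G_e$, because $(\Id-T)^2\le\Id-T$.

On $t>1/24$, use $\Id-T_e^1(p,z)=T^1_e(p,\bar z)+R_p$, where
$R_p=\L_{\omega_p+\eta\omega}(\eta\omega)$ and
$\sum_p\tr\omega_pR_p\le\epsilon$. The two terms of (\ref{test}) then sum to at
most $2\epsilon$ plus three times the part of $\|v_{I_l}\|^2$ at $t=1$. This
range of $t$ has measure $\ln24$. Altogether,
\[
 H_l\le10\|v_{I_l}\|^2+\frac1{24}\avg_{e\in I_l}G_e+7\epsilon .
\]
By (\ref{slotnorm}) and (\ref{Ge}), the mean of $H_l$ over slots and schedules is
at most $\bar G/12+7\epsilon\le\frac16\avg_eH_e+8\epsilon$. Finally,
$H(\xi'|\xi''B)\le\sum_lH_l$. Apply (\ref{han}), and note that
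$8N\epsilon/\ln2\le2^{-\theta N}\le2^{-\delta}$ when $\delta_0$ is large. $\Box$

\subsubsection{Hashing by polarization}

We iterate Lemma~\ref{step} in the manner of polar codes~\cite{Arikan}. Put
$b=1-\gamma/25$.

\begin{lemma}\label{hash}
Suppose $\max(\delta_0,2j)\le\delta\le\theta\gamma^jN$. There is an explicit list
of invertible linear maps $x\mapsto(y,z)$ on $N$ bits, indexed by $[S]^j$ and
depending only on $N$ and $j$, where $z$ has a fixed length of at most $b^jN$. If
$X$ has deficiency at most $\delta$ given $E$, then
$\EE\,D(Y|E)\le2b^j\delta$.
\end{lemma}

{\it Proof.} Stack the matrices $\omega_x^{1/2}$ into a tall matrix $\phi$. Let
$\xi$ be uniform, and let $B$ be in the state $Z^\xi\phi\phi^\dagger Z^\xi$, where
$Z^\xi$ multiplies block $x$ by $(-1)^{\xi\cdot x}$. An invertible linear map
$\xi\mapsto(\xi',\xi'')$ has a dual map $x\mapsto(y,z)$, defined by
$\xi\cdot x=\xi'\cdot y+\xi''\cdot z$. The nonzero spectrum of $\phi\phi^\dagger$
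is that of $E$. After averaging over $\xi'$, it is that of $YE$. Hence
\[
 H(\xi'|\xi''B)=D(Y|E),\qquad H(\xi|B)=D(X|E)\le\delta .
\]
We can write $\phi=V\tau^{1/2}$ with blocks $\|V_x\|^2\le2^{\delta-N}$. For any
state $\varsigma$ we have
$F(Z^\xi\phi\phi^\dagger Z^\xi,\varsigma)\le\|\varsigma^{1/2}Z^\xi V\|_2$. The
mean square of the right side over $\xi$ is at most $2^{\delta-N}$. So
$\Phi(\xi|B)\le2^{\delta/2}$.

Split $\xi$ by Lemma~\ref{step}. Then split $\xi''$, with side information $B$,
and $\xi'$, with side information $\xi''B$. Continue for $j$ levels, using one
fresh element of $[S]$ for all nodes of a level. Each node $o$ has length
$N_o\ge\gamma^jN$ and $\Phi\le2^{\delta/2}$, so the lemma applies throughout. The
conditional entropy $H_o$ of a node is the sum of those of its children.

Give the root weight $W=1$. At a node with $N'/N_o=p$, multiply the weight by
$\sqrt2$ for the child $\xi'$, and by $\sqrt{(1-p)/(1-p/2)}$ for the child
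$\xi''$. We have $p/\sqrt2+\sqrt{(1-p)(1-p/2)}\le1-p/25\le b$. Thus each level
multiplies $\sum_oN_o/W_o$ by at most $b$. By Lemma~\ref{step}, it also
multiplies $\sum_oW_o\EE H_o$ by at most $b$, apart from an additive term
$\sqrt2\,2^{-\delta}\sum_oW_o$. At the leaves,
\[
 \sum_oN_o/W_o\le b^jN,\qquad
 \sum_oW_o\,\EE H_o\le b^j\delta+(1+\sqrt2)^j2^{-\delta}\le2b^j\delta .
\]
Let the final $\xi'$ consist of the leaves with $W_o\ge1$, and the final $\xi''$
of the others. This choice does not depend on the state or the seed. The first
bound controls the length of $\xi''$. The second controls $H(\xi'|\xi''B)$, by the
chain rule. $\Box$

\subsubsection{Creating a register}

\begin{lemma}\label{birth}
For each $\epsilon\in(0,1)$ there are $0<\mu\le\epsilon$ and $N_*$ such that the
following holds. For $N\ge N_*$ there are $m\in[\mu N,2\mu N]$ and an explicit
list of Clifford unitaries on $N$ qubits, of length independent of $N$. For any
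state, let $p_s$ be the distribution of the first $m$ bits after unitary $s$ is
applied. Then $\Pr_{s,\,y\sim p_s}[p_s(y)>2^{\epsilon m-m}]\le\epsilon$.
\end{lemma}

{\it Proof.} Take $K,Q$ from Lemma~\ref{schedule}, for a small
$\lambda\le\epsilon$. Form $K$ blocks of $M=\lfloor N/K\rfloor$ qubits. Rotate
each block to one of $L$ mutually unbiased bases, chosen independently. Choose a
schedule, and let $y_l$ be the parity of the bits in slot $I_l$. These $m=QM$
parities can be moved to the first $m$ qubits by an invertible linear map. We take
$\mu=Q/2K$.

For the analysis, measure all blocks and call the outcome $x$. Let $v_e(x)$ be the
conditional probability of the value \emph{opposite} to $x_e$, given the other
blocks and the earlier bits of the block of $e$. It does not depend on the
schedule.

Fix the bases and outcomes of all blocks but one. Suppose the mean of $v_e$ over
the remaining block is below $1/50$. Then that block departs from the most likely
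continuation in at most $M/25$ positions, which leaves at most $2^{M/4}$ possible
outcomes in each basis. The conditional state of the block does not depend on its
own basis. So (\ref{gram}) gives
\begin{equation}\label{free}
 \Pr[\bar v<1/50]\le K(1/L+2^{-M/4}).
\end{equation}

Now fix all the bases. Let $f$ be a function of $y_1,\dots,y_{l-1}$ with
$|f|\le1$, and let $e\in I_l$. The conditioning in the definition of $v_e$ fixes
$f$ and all other bits of the slot. Since $\sum_z(-1)^zp(z)p(\bar z)=0$ for any
distribution $p$ of a bit, we get $\EE_x[(-1)^{y_l}fv_e]=0$. Therefore
\[
 \big|\EE_x[(-1)^{y_l}f\,\bar v]\big|\le\EE_x|\bar v-v_{I_l}| .
\]
By Lemma~\ref{schedule}, the mean of the right side over $l$ and the schedule is
at most $\sqrt\lambda$.

Let $\tilde p$ be the law of $y$ after reweighting $x$ by $\bar v/\EE_x\bar v$. (If
$\EE_x\bar v=0$, these bases are already accounted for by (\ref{free}).) A bit of
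bias $\beta$ has entropy at least $1-|\beta|$. So the mean of
$(\EE_x\bar v)(m-H(\tilde p))$ over schedules is at most $\sqrt\lambda\,m$.

The set $A=\{y:p_s(y)>2^{\epsilon m-m}\}$ has at most $2^{m-\epsilon m}$ elements.
Hence $\tilde p(A)\le(m-H(\tilde p)+1)/\epsilon m$. Also
$p_s(A)\le\Pr_x[\bar v<1/50]+50(\EE_x\bar v)\,\tilde p(A)$. The probability in the
lemma is thus at most
\[
 K(1/L+2^{-M/4})+50(\sqrt\lambda+1/m)/\epsilon .
\]
Choose $\lambda$, then $L$, then $N_*$. $\Box$

\subsubsection{Proof of Proposition~\ref{spread}: reusing seeds}

We create one register per round by Lemma~\ref{birth}, and improve old registers
by Lemma~\ref{hash}. Fresh seeds for all the hashes would be too long. We use
instead that a register is independent of every seed drawn after its creation.
All registers can therefore read their hash seeds from one common stream. (Sharing
a seed among the blocks of a source is a standard device; see Ref.~\cite{NZ}.)

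\emph{Constants.} Choose $c_1\in(0,1]$ with $\gamma^{c_1}\ge b^{1/2}$. Choose
$\alpha\in(0,1)$ with $(1-\alpha)^{2/c_1}\ge b^{1/4}$. Choose an integer
$J\ge1/c_1$ with $\sum_{j\ge J}b^{j/4}\le\alpha/16$. Put
$\epsilon=\min(\alpha/4,\theta\gamma^J/2)$, take $\mu,N_*$ from Lemma~\ref{birth},
and let $\nu=1-\mu/2\ge1-\alpha$. Define
\[
 a_0=0,\qquad j_i=J+\lfloor c_1a_{i-1}\rfloor,\qquad a_i=a_{i-1}+j_i .
\]
The $j_i$ are strictly increasing, and $a_i\le2j_i/c_1$. Consequently
\begin{equation}\label{sum}
 \sum_{i\ge1}(1-\alpha)^{-a_i}b^{j_i/2}\le\alpha/16 .
\end{equation}
Let $\ell=\log^2n$, and let $T=O(\log n)$ be the first integer with
$n\nu^T\le\ell$.

\emph{The circuit.} Initially all qubits are \emph{free}. In round $t=1,\dots,T$
we draw a seed for Lemma~\ref{birth} and one symbol from $[S]$. If at least $N_*$
qubits are free, we apply the unitary of Lemma~\ref{birth} to them, and its first
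$m$ qubits become a new register. For this register put
\[
 \delta^{(i)}=\max(\ell,\ \epsilon m\,b^{a_i/2}).
\]
Its $i$th hash takes place at the end of round $t+a_i$, provided $t+a_i\le T$ and
$\delta^{(i-1)}>\ell$. It applies the map of Lemma~\ref{hash} with $j=j_i$, using
the symbols of rounds $t+a_{i-1}+1,\dots,t+a_i$. The part $y$ stays in the register
and the part $z$ becomes free again.

By (\ref{sum}), a register never shrinks below $m/2$. At each hash we have
$\max(\delta_0,2j_i)\le\ell<\delta^{(i-1)}\le\theta\gamma^{j_i}m/2$, so
Lemma~\ref{hash} is applicable. All lengths are independent of the seeds. The total
number of seeds is $2^{O(T)}=n^{O(1)}$.

Let $N_t$ be the number of free qubits after round $t$. We claim that
$N_t\le n\nu^t$. After the creation step of round $t$, at most
$(1-\mu)n\nu^{t-1}$ qubits are free, even if that step was skipped. By induction
and (\ref{sum}), the hashes of the round release at most
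$\sum_i2\mu n\nu^{t-1-a_i}b^{j_i}\le(\mu/2)n\nu^{t-1}$ qubits. This proves the
claim. In particular $N_T\le\ell$.

Consider the last value $\delta^{(i)}$ of a register created in round $t$. Either
it equals $\ell$, or $T-t<a_{i+1}\le2a_i+J$. In the second case use
$m\le\ell\nu^{t-1-T}$ and $\nu\ge b^{1/4}$ to get $\delta^{(i)}=O(\ell)$. So the sum
$\delta_{\rm tot}$ of these last values is $O(\log^3n)$. We set
$\delta_*=\delta_{\rm tot}+2\ell$.

\emph{A classical process.} As the circuit proceeds, we conjugate $X$ by it. We
also keep a random pair $(y,y')$ of row and column values for all registers. When a
register is created, we extend the pair by choosing a sub-block of $X_{y,y'}$ with
probability proportional to its squared Frobenius norm. When a register is hashed,
we apply the linear map to both of its values and forget the parts $z$. By
induction, given the seeds, $(y,y')$ always has the law $\|X_{y,y'}\|_2^2$. At the
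end we choose an entry $(x,x')$ of the block in the same way. It has the law
$|(C_sXC_s^\dagger)_{x,x'}|^2$.

We define failures for the row value of a register. Columns are treated in the same
way. Let $m_i$ be the length of the register after $i$ hashes. Take the law of its
initial value, given the seeds and the history before its creation. Delete the
values of probability above $2^{\delta^{(0)}-m_0}$, and call the remaining measure
$p_0$. Obtain $p_i$ by pushing $p_{i-1}$ through the $i$th hash and deleting the
values of mass above $2^{\delta^{(i)}-m_i}$. The register \emph{fails at step $i$}
if that is the first step at which its actual value is deleted.

Condition on everything before the round of creation. Lemma~\ref{birth}, applied to
the state proportional to $X_{y,y'}X_{y,y'}^\dagger$, bounds the probability of
failure at step $0$ by $\epsilon$. For columns we use $X_{y,y'}^\dagger X_{y,y'}$.

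For $i\ge1$, complete $p_{i-1}$ to a probability distribution of deficiency at most
$\delta^{(i-1)}$. This distribution does not depend on the symbols used in the $i$th
hash, so Lemma~\ref{hash} applies, with trivial $E$. If a distribution on $m_i$ bits
gives mass $\pi$ to points of probability above $2^{\delta^{(i)}-m_i}$, then its $D$
is at least $\pi(\delta^{(i)}-\log e)\ge\pi\delta^{(i)}/2$. The probability of
failure at step $i$ is therefore at most
\begin{equation}\label{fail}
 4b^{j_i}\delta^{(i-1)}/\delta^{(i)}\le4b^{j_i/2}.
\end{equation}

Let $P_t$ be the probability that no row or column value has failed by the end of
round $t$. As in the proof of the Lov\'asz local lemma, we show by induction that
$P_t\ge(1-\alpha)P_{t-1}$. A register that undergoes its $i$th hash in round $t$ was
created in round $t-a_i$. The bound (\ref{fail}) holds conditionally on everything
before that round. Hence, by the induction hypothesis and (\ref{sum}),
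\[
 P_{t-1}-P_t\le2\epsilon P_{t-1}+\sum_{i\ge1:\,a_i<t}8b^{j_i/2}P_{t-1-a_i}
 \le\Big(2\epsilon+8\sum_{i\ge1}b^{j_i/2}(1-\alpha)^{-a_i}\Big)P_{t-1}
 \le\alpha P_{t-1}.
\]
So $P_T\ge(1-\alpha)^T=n^{-O(1)}$.

Finally, fix all seeds. Given the history before its creation, a register ends with a
prescribed row value, without a row failure, with probability at most
$2^{\delta^{(i)}-m_i}$, where $i$ is its last step. With the seeds fixed, this event
is decided at the moment of creation. We may therefore multiply the bounds in order of
creation. The probability that nothing fails and $x\in H_s$ is at most
$|H_s|\,2^{\delta_{\rm tot}+N_T-n}\le2^{-\ell}$. The same holds for $x'$. Thus
$\Pr[x,x'\notin H_s]\ge P_T-2^{1-\ell}\ge n^{-O(1)}$. $\Box$

\subsubsection{Proof of Proposition~\ref{flatten}}

For a matrix $\phi$ cut into blocks $\phi_y$, $y\in\{0,1\}^m$, put
\[
 \operatorname{err}(\phi)=\sum_y\|\phi_y^\dagger\phi_y-2^{-m}\phi^\dagger\phi\|_{\tr}.
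\]
Suppose $\|\phi\|^2\le a$. Let the block diagonal projector $P$ remove, from each
block, the singular vectors whose squared singular value exceeds $2a2^{-m}$. Then
\begin{equation}\label{cut}
 \|(P\phi)_y\|^2\le2a2^{-m},\qquad\|(\Id-P)\phi\|_2^2\le2\operatorname{err}(\phi).
\end{equation}
Each block of $P\phi$ and of $(\Id-P)\phi$ is $\phi_y$ multiplied on the right by a
projector. So no row becomes longer.

\emph{First stage.} Let $\phi$ be as in the proposition, with $\|\phi\|_2\ge4^{-g}$.
Its rows define a classical-quantum state $\phi_x^\dagger\phi_x/\|\phi\|_2^2$ of
deficiency at most $\delta+k+4g\le6\delta$. Starting from $N=n$, apply
Lemma~\ref{hash} with the largest $j$ for which $\gamma^j\ge N^{-1/2}$. Then
$b^j\le N^{-c_2}$ for a constant $c_2>0$. Move $y$ into the side information and repeat
on $z$ with fresh seeds. Stop as soon as the number $N$ of remaining bits is at most
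$\delta^{c_3}$, for a large constant $c_3$.

Up to that point the hypotheses of the lemma hold, and each application contributes at
most $12\delta N^{-c_2}\le N^{-c_2/2}$ to the expected $D$. The numbers $\log N$
decrease geometrically. So there are $n^{O(1)}$ seeds, and the contributions sum to
$o(1)$. Let $m_1=n-N$ be the total number of bits in the parts $y$. The chain rule and
Pinsker's inequality give
\begin{equation}\label{err}
 \EE_s\operatorname{err}(C_s\phi)\le\|\phi\|_2^2/512 .
\end{equation}

\emph{Second stage.} We give $2^{O(\log^4 2N)}$ Clifford unitaries on the remaining $N$
qubits for which (\ref{err}) holds for \emph{every} $2^N\times2^k$ matrix, with blocks
labelled by $m_2\ge N-k-O(\log2N)$ bits. (If $N=0$ there is nothing to do.) This is the
recursion of Ref.~\cite{FHS}, with side information.

Let $L$ be a large constant multiple of $N^2$. Suppose that $k+e$ qubits are left, where
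$e$ exceeds a large constant times $\log2N$. Normalize the matrix, and regard it as a
pure state of these qubits and a $2^k$-dimensional system $E$. Rotate to one of $L$
mutually unbiased bases, and let $\omega_x^s$ be the resulting classical-quantum state.
Put $h=e/2-\log L$. By semidefinite programming duality,
\[
 \beta_s:=\max\Big\{\sum_x\tr\omega^s_xF_x:\ 0\le F_x\le\Id,\ \sum_xF_x\le2^h\Id\Big\}
 =\min_{\tau\ge0}\Big\{2^h\tr\tau+\sum_x\tr(\omega_x^s-\tau)_+\Big\}.
\]
Take optimal $F^s_x$, and set $\Gamma_s=\sum_x\ket{s,x}\bra{s,x}\otimes F_x^s$. For
$s\ne s'$, unbiasedness gives
$\tr\Gamma_s\Gamma_{s'}\le2^{-k-e}2^{2h+k}=L^{-2}$. So $\EE_s\beta_s\le2/L$ by
(\ref{gram}). Also $\beta_s\le1$, so the optimal $\tau$ has trace at most $2^{-h}$.

By (c) and (b), a linear map with a seed of length $O(\log^32N)$ now extracts
$\lfloor e/4\rfloor$ bits with expected error $O(L^{-1/2})$. A map that is not surjective
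has error at least $1$. Replacing such maps by surjective ones therefore at most doubles
the error. Complete each map to an invertible one. Now repeat on every block, using the
same fresh seeds for all blocks. Each round reduces $e$ by a constant factor, so there are
$O(\log2N)$ rounds. Their errors add, by the triangle inequality. This proves (\ref{err}).

\emph{Reducing the error.} Let $\mathcal F_1$ be the class of matrices in the proposition.
For $\phi,\phi'\in\mathcal F_1$ and a first-stage seed $s$, let $P_s,P'_s$ be the projectors
of (\ref{cut}) with $a=1$, expressed in the original basis. Then
\[
 \phi\phi'^\dagger=\EE_s(P_s\phi)(P'_s\phi')^\dagger
 +\EE_s((\Id-P_s)\phi)\phi'^\dagger
 +\EE_s(P_s\phi)((\Id-P'_s)\phi')^\dagger .
\]
Keep the first term. All factors in the other two terms belong to $\mathcal F_1$, so we can
expand those terms again. Do this for $g$ generations, discarding any product in which a
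factor has Frobenius norm below $4^{-g}$. The kept products have total weight at most $2^g$.
So do the discarded ones, which contribute at most $2^{-g}$ in Frobenius norm.

For contractions, $\|\phi\phi'^\dagger\|_2\le(\|\phi\|_2\|\phi'\|_2)^{1/2}\le2^{k/2}$. By
(\ref{cut}) and (\ref{err}), the expectation of the middle quantity drops by a factor
$256^{1/4}=4$ in each of the two branches. The products left after $g$ generations thus
contribute at most $2^{k/2-g}$. Up to an error $2\cdot2^{k/2-g}$, we have written
$\phi\phi'^\dagger$ as a combination of kept products. In the basis of its seed, each factor
of a kept product lies in the class $\mathcal F_2$ of contractions with
$\|\phi_y\|^2\le2\cdot2^{-m_1}$ for all $y\in\{0,1\}^{m_1}$.

Expand each kept product in the same way for $2g$ generations, now with second-stage seeds.
Here (\ref{cut}) and (\ref{err}) are applied to each $\phi_y$ separately, with
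$a=2\cdot2^{-m_1}$. The projectors preserve $\mathcal F_2$, and the kept factors are flat for
$m=m_1+m_2$. The total weight is at most $2^g\cdot2^{2g}$. The additional error is at most
$2^g\cdot2\cdot2^{k/2-2g}$. Since $N\le\min(n,\delta^{c_3})$, the bounds on $m$ and on the
length of the list follow. $\Box$

\subsubsection{The lower bound}

Stabilizer states were used for lower bounds on Pauli sampling in Ref.~\cite{Gross}, and we
follow that idea. Let $r<d$ and $k=\lfloor\log r\rfloor$. Consider a group of $2^{n-k}$
commuting Pauli matrices, taken up to phase. Its joint eigenspaces have dimension $2^k\le r$.
In the maximally mixed state on such an eigenspace, every Pauli matrix outside the group has
expectation zero. To distinguish these states, the measured elements of the group must generate
it. So at least $n-k$ of its nonidentity elements are measured.

A fixed nonidentity Pauli matrix lies in a uniformly random such group with probability
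$(2^{n-k}-1)/(4^n-1)$. One basis measures $2^n-1$ nonidentity Pauli matrices. The number of
bases is therefore at least
\[
 \frac{(n-k)(2^n+1)}{2^{n-k}-1}\ge2^k(n-k)\ge\frac r2\log\frac dr .\qquad\Box
\]

\end{document}
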